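# Bayes-Ball Cannot Keep Score

Claude

*Autonomous unpublished manuscript*

# (The Order of Irrelevance Is Undecidable in Belief Networks with Weak Nodes and Unrestricted State Spaces)

## Abstract

The graph of a belief network settles which variables are irrelevant to each other before any states or probabilities have been chosen. In a large model most variables are connected somehow, and one would like the graph to say how nearly irrelevant they are. Suppose that some nodes are marked as weak, meaning that each ignores its parents with probability at least $1-\varepsilon$. The "order of irrelevance" is the exponent of $\varepsilon$ in the largest possible conditional dependence, averaged over the evidence, among models with finite state spaces of any size.

This paper proves that no algorithm can decide whether the order equals a given integer, even when a single active path joins the two variables. The same holds for the order of the value of information in an influence diagram with one binary decision. The proof embeds linear optimization over the closure of the entropy region and applies an undecidability theorem of Yashfe. The result concerns the exact order, which can always be estimated within a factor of two.

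## 1 Introduction

Much of the appeal of belief networks lies in what can be learned from them before they are assessed. The Bayes-ball algorithm finds the irrelevant nodes and the requisite information for a query in linear time, without knowing how many states any variable has (Geiger et al 1990; Shachter 1998). Its verdicts are all or nothing, however. A variable at the end of a long chain of faint influences receives the same mark as a direct cause.

There have been many efforts to measure such connections. Strengths have been attached to arcs and paths (Boerlage 1992; Leonelli et al 2024; Rajput and Kumar 2026), and active paths have been compared in singly connected Gaussian networks (Chaudhuri and Richardson 2003). Percolation bounds limit the information carried along directed paths (Evans and Schulman 1999; Polyanskiy and Wu 2017; Makur and Singh 2024). They also limit conditional dependence when independent hidden variables have observed children (Polyanskiy and Wu 2020). It is natural to hope for a weighted Bayes-ball that gives the right order of magnitude for every query.

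This paper shows that, when the state spaces are left open, neither a weighted Bayes-ball nor any other algorithm can do so. Every threshold question about minimizing an integer linear combination of normalized joint entropies is a question about the order of irrelevance in some network. These networks have just one active path. The difficulty lies in the arcs that leave observed nodes, where the ball is always blocked.

The closest earlier result is that of Li (2024), who proved that the independences implied by *two* belief networks are undecidable. Here there is one network, and its independences are known in linear time. Two structures arise inside it as rival explanations for rare evidence. The construction is also in the spirit of Chan and Grant (2008), who embedded entropy functions in network coding problems.

Section 2 defines the order of irrelevance and states the results needed from the literature. Section 3 builds the networks and proves the main theorems, and Section 4 applies them to decisions.

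## 2 Notation and Framework

### 2.1 Irrelevance

A belief network has nodes $N$ and arcs $A$ forming a directed acyclic graph. Each node $v$ has parents $Pa(v)$ and a variable $X_v$ with finitely many states. A distribution *factorizes* if $\Pr\{X_N\}=\prod_v\Pr\{X_v|X_{Pa(v)}\}$. No node is required to be deterministic. Throughout, $J$, $K$, and $L$ are disjoint sets of nodes, and $K$ is observed.

A simple undirected path from $J$ to $L$ is *active* if each node where its arcs meet head to head is in $K$ or has a descendant in $K$, and its other nodes are outside $K$.

**Theorem 1 (d-Separation; Geiger et al 1990)** *$X_J$ and $X_L$ are independent given $X_K$ in every distribution that factorizes if and only if there is no active path from $J$ to $L$.*

### 2.2 Weak Nodes

A *weighted network* $B$ also has a set $W\subseteq N$ of *weak nodes*, each with a positive integer weight $w(v)$. The weight of a set is the sum of the weights of its members.

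For $0<\varepsilon\le 1/2$, an *$\varepsilon$-model* is a distribution that factorizes, on any finite state spaces, in which each weak node satisfies

$$\Pr\{x_v|x_{Pa(v)}\}=(1-\varepsilon^{w(v)})\,\sigma_v(x_v)+\varepsilon^{w(v)}R_v(x_v|x_{Pa(v)})$$

for some distribution $\sigma_v$ and conditional distribution $R_v$. This is Doeblin's condition (see Makur and Singh 2024). It only bounds the influence of the parents, since $R_v$ is free to ignore them.

Equivalently, each weak node tosses its own coin. With probability $\varepsilon^{w(v)}$ it is *open* and uses $R_v$, and otherwise it is *closed* and uses $\sigma_v$. The set of open nodes is the *pattern*. Write $P_\omega$ for the distribution of $X_K$ given pattern $\omega$.

Dependence is measured by the expected total variation distance from conditional independence,

$$\mathrm{Dep}=\frac12\sum_{x_J,x_L,x_K}\Pr\{x_K\}\,\big|\Pr\{x_J,x_L|x_K\}-\Pr\{x_J|x_K\}\Pr\{x_L|x_K\}\big|.$$

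The *order of irrelevance*, $e=e(J,L|K)$, is the supremum of the numbers $d$ for which some constant $C$ gives $\mathrm{Dep}\le C\varepsilon^d$ for all $\varepsilon$ and all $\varepsilon$-models.

**Proposition 1 (Unit Weights)** *The order is unchanged if a weak node $v$ is replaced by a chain $v_1\to\cdots\to v_{w(v)}=v$ of weak nodes of weight one, where the new nodes are unobserved and $v_1$ takes over the parents of $v$.*

**Proof:** If any node of the chain is closed then $X_v$ ignores the original parents, so summing out the new nodes gives a table of the required form. Conversely, let each new node forward its input when open and output a blank when closed. Let $v$ use $R_v$ when it is open and its input is not blank, and $\sigma_v$ otherwise. This produces any table of that form. □

### 2.3 Rival Explanations

For $U\subseteq W$, let $B_U$ be the network with the arcs into $W\setminus U$ deleted. The set $U$ *connects* if $B_U$ has an active path from $J$ to $L$. For two patterns define

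$$Z(\omega,\omega')=\sum_{x_K}\frac{\Pr\{\omega,x_K\}\Pr\{\omega',x_K\}}{\Pr\{x_K\}}\le\min\{\varepsilon^{w(\omega)},\varepsilon^{w(\omega')}\},\tag{1}$$

summing over evidence of positive probability. The next lemma compares two independent explanations of the same evidence, a device related to disagreement percolation (van den Berg and Maes 1994).

**Lemma 1 (Two Explanations)** *In any $\varepsilon$-model, $\mathrm{Dep}\le\sum Z(\omega,\omega')$, where the sum is over the ordered pairs for which $\omega\cup\omega'$ connects.*

**Proof:** Fix $x_J,x_L,x_K$ and let

$$F(\omega,\omega')=\Pr\{\omega,x_J,x_L,x_K\}\Pr\{\omega',x_K\}-\Pr\{\omega,x_J,x_K\}\Pr\{\omega',x_L,x_K\}.$$

The corresponding term of $\mathrm{Dep}$ is $|\sum_{\omega,\omega'}F|/(2\Pr\{x_K\})$.

Suppose $U$ does not connect. Given that all of $W\setminus U$ is closed, the distribution factorizes on $B_U$, so $\sum_{\omega,\omega'\subseteq U}F=0$ by Theorem 1. No subset of $U$ connects either, so induction on $|U|$ gives $\sum_{\omega\cup\omega'=U}F=0$. Only the connecting pairs remain, and for each of them $\sum_{x_J,x_L}|F|\le2\Pr\{\omega,x_K\}\Pr\{\omega',x_K\}$. □

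If no set connects then $e=\infty$. Otherwise the order is easy to locate roughly.

**Proposition 2 (Coarse Bounds)** *If $d$ is the least weight of a connecting set, then $d/2\le e\le d$.*

**Proof:** The first inequality follows from Lemma 1 and (1).

For the second, take a connecting $U$ of weight $d$ and a distribution on $B_U$ in which the independence fails. Give the variables a new blank state. Make a node blank if it is a closed member of $U$ or has a blank parent in $B_U$, and otherwise keep its table. On nonblank values of $X_{J\cup K\cup L}$ the probabilities are multiplied by a common factor of at least $\varepsilon^d$. For some $x_K$ the original matrix $\Pr\{x_J,x_L,x_K\}$ is at a positive distance from all matrices of rank at most one. Hence $\mathrm{Dep}\ge c\varepsilon^d$ for some $c>0$. □

### 2.4 Entropy Functions

Let $[n]=\{1,\ldots,n\}$. Entropy $H$, mutual information $I$, and relative entropy $D$ are in bits. The *entropy function* of finite variables $Y_1,\ldots,Y_n$ is $S\mapsto H(Y_S)$ for $S\subseteq[n]$.

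A limit of entropy functions is *almost entropic*. These limits form a closed convex cone, denoted $\Gamma_n$ here (Zhang and Yeung 1997). Its members are nonnegative, monotone, and subadditive, and their restrictions to fewer variables are almost entropic. Write $g(k)$ for $g(\{k\})$ and $g(k|S)$ for $g(S\cup\{k\})-g(S)$.

A family of variables is *quasi-uniform* if every $Y_S$ is uniform on its support.

**Theorem 2 (Uniform Approximation; Chan and Yeung 2002)** *For each $g\in\Gamma_n$ there are quasi-uniform families, indexed by an unbounded set of positive integers $\lambda$, with $H(Y_S)=\lambda g(S)+o(\lambda)$ for all $S$.*

**Theorem 3 (Tightening; Matúš and Csirmaz 2016)** *If $g\in\Gamma_n$, then $S\mapsto g(S)-\sum_{k\in S}g(k\,|\,[n]\setminus\{k\})$ is in $\Gamma_n$.*

**Theorem 4 (Membership; Yashfe 2025)** *No algorithm decides, given $n$ and an integer-valued function $h$ on the subsets of $[n]$, whether $h\in\Gamma_n$.*

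An *entropy program* is a linear form $\ell(g)=\sum_S c_S\,g(S)$ with integer coefficients. Its value is

$$\mu(\ell)=\min\{\ell(g):g\in\Gamma_n,\ g([n])\le1\}.$$

The minimum is attained because the feasible set is compact.

## 3 Networks That Measure Entropy

This section presents two constructions. The simpler one shows how a blocked arc can change the order. The final one uses that effect to evaluate an arbitrary entropy program.

### 3.1 A Simpler Network

Consider the path

$$j\to y\leftarrow t\to z\leftarrow b\leftarrow l$$

together with one more arc, $y\to b$. Let $J=\{j\}$, $L=\{l\}$, and $K=\{y,z\}$, and let $y$ and $b$ be weak with weight one. The extra arc leaves an observed node, so it lies on no active path.

Only $\{y,b\}$ connects. By (1), every pair in Lemma 1 contributes at most $\varepsilon^2$, except possibly the pair $\{y\},\{b\}$. For that pair, bounding $\Pr\{x_K\}$ below by $\Pr\{\emptyset,x_K\}$ gives

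$$Z(\{y\},\{b\})\le\varepsilon^2\sum_{x_y,x_z}P_{\{y\}}(x_y|x_z)\,P_{\{b\}}(x_z|x_y).$$

Without the extra arc the second factor does not depend on $x_y$. The sum is then at most one and the order is 2. With the arc, the sum is at most the number of states of $X_y$, so the order would still be 2 if that number were bounded.

With the arc and unrestricted states the order is 1. Let $X_j$ and $X_l$ be fair bits and let $X_t$ be uniform on $s$ values.

- $X_y$ copies $X_t$ if $y$ is open and $X_j=1$, and is a fresh uniform draw otherwise.
- $X_b$ copies $X_y$ if $b$ is open and $X_l=1$, and is blank otherwise.
- $X_z$ equals $X_b$ if that is not blank, and equals $X_t$ otherwise.

The two observations match with probability $1-(1-\varepsilon x_j)(1-\varepsilon x_l)(1-1/s)$, and all matching values give the same posterior. As $s$ grows, a match can no longer be a coincidence. Either $X_j=1$ or $X_l=1$, and each explains the other away. The cell $x_j=x_l=0$ shows that $\liminf_{s\to\infty}\mathrm{Dep}\ge\varepsilon/16$, and Proposition 2 gives $e\ge1$.

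Thus information shared by observations can rule out the explanation that opens the fewest nodes.

### 3.2 The Final Network

The final network attaches a price, measured in entropy, to that shared information.

**Algorithm 1 (Entropy Network)** *Given an entropy program $\ell$ on $n$ variables and a rational $\theta$, the algorithm constructs a weighted network, a query, and an integer $e_0$.*

1. Write $\ell(g)=\sum_{S\in\mathcal P}g(S)-\sum_{S\in\mathcal N}g(S)$, where $\mathcal P$ and $\mathcal N$ are lists with repetition. Add copies of $[n]$ to both until $\nu=|\mathcal N|\ge1$ and $2\nu+\theta>0$. Write $2\nu+\theta=q/p$ with positive integers $p$ and $q$.

2. For $g\in\Gamma_{n+1}$ define
$$\mathrm{cost}(g)=\sum_{S\in\mathcal P}g(S)+\sum_{S\in\mathcal N}g(n+1|S)+\nu\,g([n+1]).$$
Expand each unconditional term by the chain rule, in increasing order of the variables, and sort the result:
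$$\mathrm{cost}(g)=\sum_{i=1}^{m-1}g(k_i|S_i),\qquad S_i\subseteq[k_i-1],\quad k_1\le\cdots\le k_{m-1}.$$

3. Every $k\in[n+1]$ occurs in this sum. Let $\mathrm{last}(k)$ be the largest $i<m$ with $k_i=k$. Set $k_m=n+1$ and $S_m=\emptyset$. For $1\le i\le m$, let $\pi(i)=i-1$ if $i>1$ and $k_{i-1}=k_i$, and let $\pi(i)=0$ otherwise.

4. Create roots $j,t_0,\ldots,t_m$ and the following nodes, for $1\le i\le m$.

| Node | Parents | Weak | Observed |
|---|---|---|---|
| $0$ | $j,\ t_m$ | yes | yes |
| $a_i$ | $t_i$, and $\mathrm{last}(k)$ for $k\in S_i$ | yes | no |
| $b_i$ | $t_{i-1},\ \pi(i)$ | yes | no |
| $i$ | $a_i,\ b_i$ | no | yes |

5. Let $\alpha=\{0,a_1,\ldots,a_m\}$, $\beta=\{b_1,\ldots,b_m\}$, and $M=p+q+1$. Set $w(0)=p$, $w(a_i)=2\cdot4^iM$ for $i\ge1$, and $w(b_i)=4^iM$ for $i\ge2$. Choose $w(b_1)$ so that $w(\beta)=w(\alpha)+q$. This makes $w(b_1)>M$.

6. Return the query $J=\{j\}$, $L=\{t_0\}$, $K=\{0,\ldots,m\}$ and the integer $e_0=w(\beta)$.

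The graph is acyclic, since the observed parents of $a_i$ and $b_i$ have numbers below $i$. An arc leaving an observed node cannot be on an active path. The other arcs form the single active path

$$j\to0\leftarrow t_m\to a_m\to m\leftarrow b_m\leftarrow t_{m-1}\to\cdots\to a_1\to1\leftarrow b_1\leftarrow t_0.$$

Deleting the arcs into any weak node breaks this path, so only $W$ connects.

With $\lambda=\log_2(1/\varepsilon)$, the design works as follows:

- Dependence of order $e_0$ requires the patterns $\alpha$ and $\beta$ to compete for the same evidence.
- Under $\beta$, the observations are generated from $X_0$ along the tree with arcs $\pi(i)\to i$.
- Under $\alpha$, they must be guessed from other observations, and the guesses have probability $2^{-\mathrm{cost}}$.
- Since $\alpha$ is lighter than $\beta$ by $q$, it can afford a cost of $q\lambda$ bits.
- A third pattern, $\alpha\setminus\{0\}$, is lighter still. It swamps $\alpha$ unless $X_0$ and $X_m$ share $p\lambda$ bits.

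### 3.3 Entropy Network Proofs

This section proves that the network compares $\mu(\ell)$ with $\theta$, and then that this comparison is undecidable. Let $\rho=2\nu+\mu(\ell)$, so that $\mu(\ell)\le\theta$ exactly when $\rho p\le q$. Since $\mu(\ell)\ge-\nu$, the number $\rho$ is positive.

**Lemma 2 (Least Cost)** *Every $g\in\Gamma_{n+1}$ satisfies $\mathrm{cost}(g)\ge\rho\,g(n+1)$. Equality holds for some $g$ with $g(n+1)=1$.*

**Proof:** Let $G=g([n+1])$. By scaling, $\ell(g)\ge\mu(\ell)G$. Also $g(n+1|S)\ge g(n+1)-g(S)$. Therefore

$$\mathrm{cost}(g)\ge(\mu(\ell)+\nu)G+\nu\,g(n+1)\ge\rho\,g(n+1).$$

For equality, extend a minimizer of $\ell$ by setting $g(S\cup\{n+1\})=1$ for all $S$. The extension is almost entropic: let $Y_{n+1}$ consist of $Y_{[n]}$ and an independent variable of entropy $1-g([n])$. □

**Lemma 3 (Forced Patterns)** *If $\omega\cup\omega'=W$ and both patterns have weight at most $e_0$, then $\{\omega,\omega'\}=\{\alpha,\beta\}$.*

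**Proof:** Say $b_1\in\omega'$. Since $w(W)=2e_0-q$, we have $-q\le w(\omega')-w(\beta)\le0$. This difference is $cM$ or $cM+p$, according to whether node $0$ is outside or inside $\omega'$. Here $c$ is a signed sum of distinct powers of two, one for each other node on which $\omega'$ and $\beta$ differ.

Since $M>p+q$, we get $c=0$, so there are no such nodes. The difference cannot be $p$, so $\omega'=\beta$. Hence $\omega\supseteq\alpha$. Every $b_i$ weighs more than $q$, so $\omega=\alpha$. □

**Theorem 5 (Entropy Embedding)** *For the output of Algorithm 1, $e\ge e_0$, with equality if and only if $\mu(\ell)\le\theta$. This remains true if $X_j$ and $X_{t_0}$ are required to be binary.*

**Proof:** Write $Z=Z(\alpha,\beta)$. By Lemmas 1 and 3 and inequality (1), every $\varepsilon$-model satisfies

$$\mathrm{Dep}\le2Z+4^{|W|}\varepsilon^{e_0+1},\qquad Z\le\varepsilon^{e_0}.\tag{2}$$

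Thus $e\ge e_0$.

*First, suppose that $\rho p>q$.* We show that $e>e_0$ by extracting an almost entropic function from an arbitrary $\varepsilon$-model. Assume $Z>0$, and write $Z=\varepsilon^{e_0}2^{-\Delta}$ with $\Delta\ge0$. Define a distribution on the evidence by

$$Q(x_K)=\frac{\Pr\{\alpha,x_K\}\Pr\{\beta,x_K\}}{Z\,\Pr\{x_K\}}.$$

In this part all entropies are taken under $Q$, and $Y_k$ denotes $X_{\mathrm{last}(k)}$.

Let $\gamma=\alpha\setminus\{0\}$. Under $\beta$ or $\gamma$, each root is read by at most one node. The same is true under $\alpha$, except that $t_m$ is read by both $0$ and $a_m$. Summing out the unobserved nodes gives

$$P_\beta(x_K)=\sigma_0(x_0)\prod_{i=1}^m\psi_i(x_i|x_{\pi(i)}),$$

$$P_\alpha(x_K)=P_\alpha(x_0,x_m)\prod_{i=1}^{m-1}\phi_i(x_i|y_{S_i}),$$

$$P_\gamma(x_K)=\sigma_0(x_0)P_\alpha(x_m)\prod_{i=1}^{m-1}\phi_i(x_i|y_{S_i}),$$

for conditional distributions $\psi_i$ and $\phi_i$. The last two lines have the same $\phi_i$, because $\alpha$ and $\gamma$ differ only at node $0$. Each pattern yields one constraint on $Q$.

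(a) From $ZQ(x_K)\le\Pr\{\beta,x_K\}$ we get $D(Q\|P_\beta)\le\Delta$. If variables $U$ and $V$ are independent given $T$ under $P_\beta$, then

$$I(U;V|T)\le D\big(Q(U,V,T)\,\|\,P_\beta(U,V,T)\big)\le\Delta.\tag{3}$$

So every independence of the tree with arcs $\pi(i)\to i$ holds under $Q$ up to $\Delta$. This is an instance of approximate implication (Kenig 2021).

(b) From $ZQ(x_K)\le\Pr\{\alpha,x_K\}$ we get $D(Q\|P_\alpha)\le q\lambda+\Delta$. Cross entropy is at least entropy, so

$$D(Q\|P_\alpha)\ge\sum_{i=1}^{m-1}\big[H(X_i|Y_{S_i})-H(X_i|X_0,\ldots,X_{i-1},X_m)\big].$$

Therefore

$$\sum_{i=1}^{m-1}I(X_i;X_0|Y_{S_i})\le q\lambda+\Delta.\tag{4}$$

(c) The distribution $P_\gamma$ is positive wherever $Q$ is, and $\Pr\{\alpha\}/\Pr\{\gamma\}=\varepsilon^p/(1-\varepsilon^p)\le2\varepsilon^p$. Bounding $\Pr\{x_K\}$ below by $\Pr\{\gamma,x_K\}$ gives

$$Q(x_K)\le2^{\Delta+1-p\lambda}\,P_\alpha(x_0|x_m)\,P_\beta(x_1,\ldots,x_m|x_0)$$

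on the support of $Q$. Taking logarithms and expectations,

$$-H(X_K)\le\Delta+1-p\lambda-H(X_0|X_m)-H(X_1,\ldots,X_m|X_0),$$

that is,

$$I(X_0;X_m)\ge p\lambda-\Delta-1.\tag{5}$$

Now define, for $S\subseteq[n+1]$,

$$g(S)=H(Y_S)-\sum_{k\in S}H(Y_k|X_0,Y_{[n+1]\setminus\{k\}}).$$

Theorem 3, applied to $X_0,Y_1,\ldots,Y_{n+1}$, shows that $g\in\Gamma_{n+1}$. The $Y_k$ lie on different branches of the tree, which meet only at $0$. The chain rule, subadditivity, and (3) give

$$0\le g(S)-I(Y_S;X_0)\le\sum_{k\in S}I(Y_k;Y_{[n+1]\setminus\{k\}}|X_0)\le(n+1)\Delta.\tag{6}$$

For $1\le i<m$, node $i$ either equals $\mathrm{last}(k_i)$ or separates it from $0$ in the tree. Hence $I(Y_{k_i};X_0|X_i,Y_{S_i})\le\Delta$, and by (6),

$$g(k_i|S_i)\le I(Y_{k_i};X_0|Y_{S_i})+(n+1)\Delta\le I(X_i;X_0|Y_{S_i})+(n+2)\Delta.$$

Summing and using (4) gives $\mathrm{cost}(g)\le q\lambda+m(n+2)\Delta$.

Likewise, $\mathrm{last}(n+1)=m-1$ separates $m$ from $0$. By (6), (3), and (5),

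$$g(n+1)\ge I(Y_{n+1};X_0)\ge I(X_m;X_0)-\Delta\ge p\lambda-2\Delta-1.$$

Lemma 2 now gives $(\rho p-q)\lambda\le(m(n+2)+2\rho)\Delta+\rho$. Consequently

$$\Delta\ge c\lambda-1,\qquad\text{where }c=\frac{\rho p-q}{m(n+2)+2\rho}>0.$$

The constant $c$ does not depend on the model or its state spaces. Thus $Z\le2\varepsilon^{e_0+c}$, and (2) gives $e\ge e_0+\min\{c,1\}$.

*Second, suppose that $\rho p\le q$.* Fix $0<\delta<1$. Multiply the function attaining equality in Lemma 2 by a number slightly above $p$, and apply Theorem 2. For arbitrarily large $\lambda$ this gives a quasi-uniform family $Y=(Y_1,\ldots,Y_{n+1})$ whose entropy function $H$ satisfies

$$H(Y_{n+1})\ge p\lambda+2,\qquad \mathrm{cost}(H)\le(q+\delta)\lambda.$$

Let $\varepsilon=2^{-\lambda}$ and $\kappa=\varepsilon^{q+\delta}2^{\mathrm{cost}(H)}\le1$. Define an $\varepsilon$-model as follows.

- $X_j$ is a fair bit, and each $t_i$ holds a fair bit $T_i$. Node $t_m$ also holds an independent sample $Y^*$ of the family.
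- $X_0=Y^*$ if node $0$ is open and $X_j=1$. Otherwise $X_0$ is a fresh sample of the family.
- Node $b_i$ *fires* if it is open and $T_{i-1}=0$. It then outputs coordinate $k_i$ of $X_0$ if $\pi(i)=0$, and copies $X_{i-1}$ otherwise.
- Node $a_i$ *fires* if it is open and $T_i=1$. For $a_1$, an extra coin of probability $\kappa$ must also succeed.
- On firing, $a_m$ outputs $Y^*_{n+1}$. For $i<m$, node $a_i$ outputs a draw from the distribution of $Y_{k_i}$ given that $Y_{S_i}$ equals its observed parents, or a blank if that is undefined.
- Any $a_i$ or $b_i$ that does not fire is blank. For $i\ge1$, $X_i$ equals $X_{b_i}$ if that is not blank, and $X_{a_i}$ otherwise.

Let $E$ be the event that $X_i$ equals coordinate $k_i$ of $X_0$ for every $i\ge1$. Say that $b_i$ *serves* node $i$ if it fires, and that $a_i$ serves if it fires and $b_i$ does not. On $E$ every node $1,\ldots,m$ is served.

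Fix all of the bits and coins. Then $X_0$ is uniform on the support of $Y$. Given $X_0$ and correct values at the earlier nodes, node $i$ is correct with probability

- $1$, if $b_i$ serves;
- $2^{-H(Y_{k_i}|Y_{S_i})}$, if $a_i$ serves and $i<m$;
- $1$, if $i=m$, $a_m$ serves, and $X_0$ was copied from $Y^*$;
- $\zeta=2^{-H(Y_{n+1})}\le\varepsilon^p/4$, if $i=m$, $a_m$ serves, and $X_0$ was drawn afresh.

By quasi-uniformity, none of these depends on the value of $X_0$. Hence all evidence values in $E$ give the same posterior for $(X_j,T_0)$.

If $a_i$ serves and $i<m$, then $T_i=1$ and $b_{i+1}$ cannot fire. So on $E$ the servers are $b_1,\ldots,b_i,a_{i+1},\ldots,a_m$ for some $0\le i\le m$. When $T_0=1$ they must be $a_1,\ldots,a_m$. These have total weight $e_0-p-q$, so with $u=2^{-(m+2)}\varepsilon^{e_0-p+\delta}$,

$$\Pr\{E,T_0=1,X_j=0\}=u\zeta,\qquad\Pr\{E,T_0=1,X_j=1\}=u\big(\varepsilon^p+(1-\varepsilon^p)\zeta\big).$$

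It follows that

$$\Pr\{E,T_0=1\}=\Theta(\varepsilon^{e_0+\delta}),\qquad\Pr\{X_j=1|E,T_0=1\}\ge4/5.\tag{7}$$

Now consider all of $E$. The servers are $b_1,\ldots,b_m$ with probability $2^{-m}\varepsilon^{e_0}$. In that case $E$ is certain and $X_j$ is a fair bit. The probability that $E$ occurs with servers $a_1,\ldots,a_m$ is at most $2\Pr\{E,T_0=1\}$. Each of the other server sets has weight at least $e_0+M$. Thus the first case dominates as $\varepsilon\to0$, and

$$\Pr\{X_j=1|E\}\to1/2.\tag{8}$$

Total variation distance is at least the discrepancy in one cell, so (7) and (8) give

$$\mathrm{Dep}\ge\Pr\{E,T_0=1\}\big(4/5-\Pr\{X_j=1|E\}\big)=\Omega(\varepsilon^{e_0+\delta})$$

along a sequence $\varepsilon\to0$. Hence $e\le e_0+\delta$ for every $\delta$, and $e=e_0$.

The bounds in the first part hold for all state spaces, and the models in the second have binary $X_j$ and $X_{t_0}$. □

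**Theorem 6 (Undecidable Order)** *No algorithm decides, given a weighted network, nodes $j$ and $l$, an observed set $K$, and an integer $d$, whether $e(\{j\},\{l\}|K)=d$. This holds even if all weights are one, there is exactly one active path from $j$ to $l$, and $X_j$ and $X_l$ are binary.*

**Proof:** By Theorems 4 and 5 and Proposition 1, it suffices to turn an integer-valued $h$ into a pair $(\ell,\theta)$ such that $h\in\Gamma_n$ if and only if $\mu(\ell)\le\theta$. Let $r=h([n])$. Assume that $r\ge1$, $h(\emptyset)=0$, and $0\le h(S)\le r$ for all $S$, since the other cases are immediate.

Add $r$ new variables, indexed by $R=\{n+1,\ldots,n+r\}$, and let

$$\ell(g)=\sum_{(S,T)}\Big[g(S)+\sum_{i\in T}g(i)-2g(S\cup T)\Big],$$

where the sum is over $S\subseteq[n]$ and $T\subseteq R$ with $|T|=r-h(S)$. Let $\theta$ be minus the number of these pairs.

For feasible $g$, each bracket is at least $-g(S\cup T)\ge-1$. So $\mu(\ell)\le\theta$ exactly when some feasible $g$ satisfies

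$$g(S)+\sum_{i\in T}g(i)=g(S\cup T)=1\quad\text{for all pairs }(S,T).\tag{9}$$

Suppose (9) holds. The pair $(\emptyset,R)$ gives $\sum_{i\in R}g(i)=1$. Averaging (9) over $T$ for a fixed $S$ then gives $g(S)=h(S)/r$. Hence $h\in\Gamma_n$.

Conversely, suppose $h\in\Gamma_n$, and take the families of Theorem 2. Use random binning: assign to each outcome of $Y_{[n]}$ a list of $r$ independent uniform $\lambda$-bit labels, and let the variables $Y_i$, $i\in R$, report these labels. Averaged over the assignments, two independent outcomes agree on $Y_{S\cup T}$ with probability at most

$$2^{-H(Y_{[n]})}+2^{-H(Y_S)-\lambda|T|}=2^{-r\lambda+o(\lambda)}.$$

The number of pairs is fixed, so one assignment achieves a bound of this form for all of them. Entropy is at least minus the logarithm of the probability of agreement, so $H(Y_{S\cup T})\ge r\lambda-o(\lambda)$.

The entropy of all the variables together is $r\lambda+o(\lambda)$, and $H(Y_S)+\sum_{i\in T}H(Y_i)\le r\lambda+o(\lambda)$. Divide the entropy functions by $r\lambda$. Any limit point is feasible and satisfies (9). □

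## 4 Keeping Score for Decisions

In a decision problem, a faint connection matters only if it makes an observation worth buying. Graph structure alone can sometimes rank observations by their value (Poh and Horvitz 1996). The results in Section 3 limit how far such rankings can go.

Extend a weighted network to an influence diagram by adding a decision that observes $X_K$ and a value node whose parents are the decision and a binary variable $X_j$. There are two alternatives. *Bet* pays $X_j\in\{0,1\}$, and *Decline* pays $2/3$.

The *value of information* of a node $l$ is the increase in optimal expected value when $X_l$ is also observed before the decision. Its *order* is defined as in Section 2.2, with this value in place of $\mathrm{Dep}$.

**Theorem 7 (Undecidable Value)** *For these influence diagrams, with all weights one and the other state spaces unrestricted, it is undecidable whether the value of information of a node has a given integer order. It is also undecidable whether the values of two nodes have the same order.*

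**Proof:** A policy that uses $X_l$ can be imitated by drawing a substitute for $X_l$ from its distribution given $X_K$. Payoffs lie in $[0,1]$, so the imitation loses at most $\mathrm{Dep}$. For the network of Algorithm 1 with $l=t_0$, the order of the value is therefore at least $e_0$, and it exceeds $e_0$ when $\mu(\ell)>\theta$.

When $\mu(\ell)\le\theta$, use the models in the second part of the proof of Theorem 5. For small $\varepsilon$, (8) shows that a decision maker who sees only evidence in $E$ declines. By (7), one who also sees $T_0=1$ gains at least $4/5-2/3$ by betting. Information has nonnegative value at all other evidence, so its value is $\Omega(\varepsilon^{e_0+\delta})$ along a sequence $\varepsilon\to0$. The order is thus $e_0$, and the first claim follows as in Theorem 6.

For the second claim, add an unobserved weak node $l'$ of weight $e_0$ with the single parent $j$ and no children. This does not affect the value of $l$. The value of $l'$ is $O(\varepsilon^{e_0})$ by Lemma 1. It equals $\varepsilon^{e_0}/6$ when $X_j$ is fair, $l'$ copies $X_j$ if open and is blank if closed, and all other variables are constant. So $l'$ has order $e_0$, and $l$ has the same order exactly when $\mu(\ell)\le\theta$. The replacement in Proposition 1 preserves the possible distributions of the original variables, so it reduces all weights to one here as well. □

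## 5 Conclusions

Whether a variable can matter is decided by the graph in linear time. This paper has shown that the exact order at which it can matter, over all finite state spaces, cannot be decided at all. The obstacle is explaining away. When observations can carry many bits, the contest between two explanations turns on which combinations of entropies are possible.

The order is not even a function of the active paths and their weights. Arcs out of observed nodes can be dropped when testing irrelevance, but Section 3.1 shows that dropping one can change the worst case from $\varepsilon$ to $\varepsilon^2$.

Leaving the states unassessed is essential. With a fixed bound on their number, the largest dependence is a semialgebraic function of $\varepsilon$, and its order can be found by quantifier elimination.

Several questions remain. The theorems do not rule out approximating the order more closely than the factor of two in Proposition 2. They do not cover networks in which observed nodes have no children. Finally, weakness could be measured by the total variation distance between the rows of a table. That condition is less restrictive than Doeblin's on large state spaces, and the upper bounds proved here do not apply to it.
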